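# A Short Proof of the Orbital Fixing Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ostrowski, Linderoth, Rossi and Smriglio that justifies orbital fixing for 0-1 packing and covering programs. The proof covers their full setting: orbital branching, symmetry groups recomputed at every node, repeated orbital fixing, and other fixings to zero that discard no optimal solution. It treats the right branch of orbital branching as an ordinary branch followed by a symmetry fixing. What remains is one induction with two cases, which uses no lexicographic order, no composition of permutations, and no relation between the groups at different nodes.

**Key words.** Integer programming – symmetry – orbital branching – orbital fixing

## 1. Introduction

We consider the packing and covering programs

$$\max\{e^Tx \mid Ax\le e,\ x\in\{0,1\}^n\}, \tag{PIP}$$

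$$\min\{e^Tx \mid Ax\ge e,\ x\in\{0,1\}^n\}, \tag{CIP}$$

where $A$ is a 0-1 matrix and $e$ is the all-ones vector. Ostrowski, Linderoth, Rossi and Smriglio [9] exploit the symmetry of these programs in two ways. *Orbital branching* sets one variable of an orbit to one in the left child and the whole orbit to zero in the right child. *Orbital fixing* sets a variable to zero when a symmetry, computed with only the fixings to one imposed, sends it to a variable already at zero.

The principal result on the combined method is Theorem 3 of [9]: if orbital fixing discards an optimal solution, then an equally good solution lies further left in the tree. The difficulty is that the symmetry used does not respect the fixings to zero, so it carries the solution out of the current subproblem. Moreover, those fixings may have been derived from other groups at other nodes. The proof in [9] follows the solution back up the tree through a chain of permutations.

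We work down the tree instead, and maintain one property. As long as no optimal solution lies to the left, *every optimal solution that obeys the fixings to one also obeys the fixings to zero*. It is then irrelevant whether a symmetry respects the fixings to zero.

Orbital fixing goes back to the orbit setting of Margot [6,7], and variants appear in [8,10]. Van Doornmalen and Hojny [3] derive a version for a global group from lexicographic constraints, and orbital branching is obtained from such constraints in [2]. Our argument draws on two ideas from satisfiability and constraint programming. The first is that a symmetric image of a refuted decision is itself refuted [1,4]. The second is that negative decisions can be dropped from the nogoods recorded during search, as in Puget [11] and Lecoutre et al. [5]. Our contribution is the resulting proof of the full theorem of [9]. It relies on no cited result.

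Section 2 fixes notation, and Section 3 contains the proof and an example. Section 4 gives two consequences and a comparison with earlier proofs. Section 5 concludes.

## 2. Preliminaries

We identify a 0-1 vector with its support in $I^n=\{1,\dots,n\}$, so that $e^Ty=|y|$. *Optimal* always means optimal for the original program. For $F_1,F_0\subseteq I^n$, let

$$\mathcal F(F_1,F_0)=\{y \text{ feasible}\mid F_1\subseteq y,\ y\cap F_0=\emptyset\}.$$

A *symmetry of* $(F_1,F_0)$ is a permutation of $I^n$ that maps $\mathcal F(F_1,F_0)$ into itself. Since it preserves cardinality, it sends optimal members of this set to optimal members.

The groups of [9] consist of such symmetries. For a matrix $M$, let $\mathcal G(M)$ be the group of column permutations that can be undone by a row permutation. Form $A(F_1,F_0)$ by deleting from $A$ the columns in $F_1\cup F_0$ and, in addition,

- for (CIP), the rows covered by $F_1$;
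- for (PIP), the columns that have a 1 in a row covered by $F_1$.

Elements of $\mathcal G(A(F_1,F_0))$ act as the identity on deleted columns. If $\mathcal F(F_1,F_0)$ is nonempty, its members are exactly the sets $F_1\cup w$ with $w$ feasible for the program with matrix $A(F_1,F_0)$. An element of the group fixes $F_1$ and only reorders the constraints on $w$, so it is a symmetry of $(F_1,F_0)$. Likewise, an element of $\mathcal G(A)$ that stabilizes $F_1$ is a symmetry of $(F_1,\emptyset)$. This covers the global variant in [9, Section 4.2].

## 3. Orbital Fixing

### 3.1. Orbital Fixing: Description

A node $a$ of the enumeration tree is a pair $(F_1^a,F_0^a)$, and it *contains* the solutions in $\mathcal F(a)=\mathcal F(F_1^a,F_0^a)$. The root is $(\emptyset,\emptyset)$. We give each fixing its own edge in the tree, so a node $(F_1,F_0)$ is either a leaf or is continued by one of the following steps.

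- **Fixing to one.** Add any index to $F_1$.
- **Deduction.** Add to $F_0$ an index $j$ that belongs to no optimal solution in $\mathcal F(F_1,F_0)$.
- **Orbital fixing.** Add to $F_0$ an index $j$ such that $\pi(j)\in F_0$ for a symmetry $\pi$ of $(F_1,Z)$, where $Z\subseteq F_0$.
- **Orbital branching.** Choose $Z\subseteq F_0$, an orbit $O$ of a group of symmetries of $(F_1,Z)$, and $k\in O$. Create the left child $(F_1\cup\{k\},F_0)$ and the right child $(F_1,F_0\cup O)$.

These steps include the method of [9]. Its Algorithm 2 performs orbital fixing with $Z=\emptyset$, and then branches with $Z$ equal to the set $F_0$ as it stood before that fixing. Deduction is case (ii) in the proof of [9, Theorem 3]. Branching on a single variable corresponds to the trivial group.

A node $b$ is *to the left of* $a$ if, where their paths from the root separate, the path to $b$ takes the left branch. In that case $\mathcal F(b)$ is contained in the feasible set of the left child at that branching. The extra edges therefore do not affect which solutions lie to the left of $a$.

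### 3.2. Orbital Fixing: Proof

We first formalize the property announced in the introduction.

**Theorem 1.** *Let $a$ be a node of a tree built by the steps of Section 3.1, and suppose that no node to the left of $a$ contains an optimal solution. Then $(F_1,F_0)=(F_1^a,F_0^a)$ satisfies*

$$\text{every optimal solution that contains } F_1 \text{ is disjoint from } F_0. \tag{1}$$

**Proof.** Walk from the root to $a$, adding indices one at a time. On a right branch, add $k$ before the rest of $O$. Whenever an index $j$ is about to enter $F_0$, one of the following holds:

- **(a)** no optimal solution in $\mathcal F(F_1,F_0)$ contains $j$;
- **(b)** $\pi(j)\in F_0$ for a symmetry $\pi$ of $(F_1,Z)$, where $Z\subseteq F_0$.

For deduction and orbital fixing this is the definition. On a right branch, $k$ satisfies (a), because the solutions containing $k$ are those of the left child, which is to the left of $a$. Every other $j\in O$ then satisfies (b), with $\pi(j)=k$.

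Property (1) holds at the root and is preserved when $F_1$ grows. Suppose it holds just before $j$ enters $F_0$, and let $y\supseteq F_1$ be optimal. We must show that $j\notin y$. By (1), $y\in\mathcal F(F_1,F_0)$, which settles case (a). In case (b), $y\in\mathcal F(F_1,Z)$, so $\pi(y)$ is also an optimal solution containing $F_1$. By (1), $\pi(j)\notin\pi(y)$, that is, $j\notin y$. □

As in [9], a *focus node* of $a$ with respect to $x\in\mathcal F(a)$ is a node to the left of $a$ that contains a solution of value $e^Tx$. The next statement is Theorem 3 of [9].

**Theorem 2.** *Let $a$ be a node of a tree built by the steps of Section 3.1. Let $S$ be the set of free indices at $a$ whose orbit under $\mathcal G(A(F_1^a,\emptyset))$ meets $F_0^a$. If $x\in\mathcal F(a)$ contains some $i\in S$, then $a$ has a focus node with respect to $x$, or $x$ is not optimal.*

**Proof.** Suppose $x$ is optimal, and choose $\pi\in\mathcal G(A(F_1^a,\emptyset))$ with $\pi(i)\in F_0^a$. Then $\pi(x)$ is optimal, contains $F_1^a$, and meets $F_0^a$. By Theorem 1, some node to the left of $a$ contains an optimal solution, and this is a focus node. □

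### 3.3. Orbital Fixing: An Illustrative Example

**Example 1.** Let (CIP) be the vertex cover problem on the path with vertices $1,\dots,9$. Its optimal value is 4. Branch at the root on the orbit $\{3,7\}$ with $k=3$. Every cover containing 3 has at least five vertices, so on the right branch the index 3 enters $F_0$ by (a). The index 7 follows by (b), through the reflection of the path.

Next branch on the orbit $\{2,8\}$ with $k=2$, and take the left child $a=(\{2\},\{3,7\})$. The rows of $A(\{2\},\emptyset)$ are the edges of the path $3,\dots,9$. Its reflection $(3,9)(4,8)(5,7)$ does not belong to $\mathcal G(A)$, and it does not preserve $F_0^a$. Nevertheless, 5 and 9 enter $F_0$ by (b). Property (1) now says that no minimum cover containing 2 uses any of $3,5,7,9$. Indeed, the only minimum cover is $\{2,4,6,8\}$.

## 4. Consequences of the Proof

### 4.1. Correctness of the Whole Search

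Theorem 1 also shows that orbital branching and orbital fixing together cannot lose all optimal solutions. Here the fixings to one, so far arbitrary, need a restriction.

**Theorem 3.** *Consider a finite tree built by the steps of Section 3.1 for a feasible program. Suppose that each "fixing to one" step, applied at a node containing an optimal solution, retains at least one. Then some leaf contains an optimal solution.*

**Proof.** Descend from the root, turning left exactly when the left child contains an optimal solution. Theorem 1 applies at every node visited, so the optimal solutions at that node are precisely those containing $F_1$. Hence a step that leaves $F_1$ unchanged loses none of them. A step that enlarges $F_1$ retains one, by hypothesis or by the rule for turning left. □

### 4.2. Solutions of Arbitrary Value

Reduced cost fixing is often allowed to discard solutions that tie with the incumbent, even if these are optimal. The following form of Theorem 2 covers this case.

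**Theorem 4.** *Allow deduction steps to add arbitrary indices to $F_0$, and define $S$ at node $a$ as in Theorem 2. If $x\in\mathcal F(a)$ meets $S$, then $a$ has a focus node with respect to $x$, or some deduction on the path to $a$ discarded a solution of value $e^Tx$.*

**Proof.** If no such deduction occurred, the proofs of Theorems 1 and 2 apply verbatim with "optimal" read as "feasible with value $e^Tx$". □

In particular, if deductions discard only solutions that are no better than the incumbent, then every $x\in\mathcal F(a)$ that meets $S$ and improves on the incumbent has a focus node.

### 4.3. Comparison to Earlier Proofs

The classification of fixings to zero by their cause is taken from [9]. The proof there selects an earliest fixed variable and moves the solution to an ancestor. It then builds a product $\pi^r\cdots\pi^1\pi$ to pass back through earlier orbital fixings, and applies a further permutation to enter a left child. Finally, it repeats the argument for the other orbits meeting $S$.

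Property (1) removes all of these steps, because it concerns all optimal solutions at once. It also guarantees that the solution in the left child obeys the fixings which that child inherits from its parent. Allowing any $Z\subseteq F_0$ in (b) lets one argument serve for both branching and fixing.

The proof of [3, Lemma 6] is also short, but it treats a narrower rule: one global group, branching on single variables, and orbits of variables set to zero by branching. It shows that the fixings follow from local lexicographic constraints, whose validity is a separate theorem [3, Theorem 8]. Theorem 1 needs neither these restrictions nor that theorem.

Our comparison is with these two proofs; we have not checked the proofs of the variants in [7,8,10] against ours. We know of no simpler proof of the full statement.

## 5. Conclusions

Until an optimal solution has been passed on the left, the fixings to zero are redundant for optimal solutions, given the fixings to one. This property survives every step of the method of [9], and the orbital fixing theorem follows at once. The proof uses only that symmetries preserve the relevant feasible sets and the objective value, so the groups may be chosen independently at each step.

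## References

1. B. Benhamou and L. Saïs. Theoretical study of symmetries in propositional calculus and applications. In *CADE-11*, pages 281–294. Springer, 1992.
2. J. van Doornmalen, L. Eifler, A. Gleixner, and C. Hojny. A proof system for certifying symmetry and optimality reasoning in integer programming. arXiv:2311.03877, 2023.
3. J. van Doornmalen and C. Hojny. A unified framework for symmetry handling. arXiv:2211.01295, 2022.
4. I. P. Gent and B. M. Smith. Symmetry breaking in constraint programming. In *ECAI 2000*, pages 599–603, 2000.
5. C. Lecoutre, L. Saïs, S. Tabary, and V. Vidal. Nogood recording from restarts. In *IJCAI 2007*, pages 131–136, 2007.
6. F. Margot. Pruning by isomorphism in branch-and-cut. *Mathematical Programming*, 94:71–90, 2002.
7. F. Margot. Exploiting orbits in symmetric ILP. *Mathematical Programming, Series B*, 98:3–21, 2003.
8. J. Ostrowski. *Symmetry in Integer Programming*. PhD thesis, Lehigh University, 2008.
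9. J. Ostrowski, J. Linderoth, F. Rossi, and S. Smriglio. Orbital branching. Technical Report 1641, Computer Sciences Department, University of Wisconsin–Madison, 2008.
10. M. E. Pfetsch and T. Rehn. A computational comparison of symmetry handling methods for mixed integer programs. *Mathematical Programming Computation*, 11:37–93, 2019.
11. J.-F. Puget. Symmetry breaking revisited. In *CP 2002*, pages 446–461. Springer, 2002.
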